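\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Distribution-Free Minimax Estimation for Sets of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation in a linear system whose model is one of $K$ candidates and whose noise is white, with known covariance but otherwise arbitrary law. For a scalar target we find, among all nonlinear estimators, one with the least worst-case mean-square error. It is a max--min of affine filters, one for each pair of models, and is computed by semidefinite programming. For vector targets we come within a factor of two.

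Three further results hold for time-invariant, input-free models started at rest. For a scalar target, the least error bound valid at all times is attained by a finite-dimensional filter. This bound is at most $(K-1)\gamma^2$, where $\gamma$ is the deterministic minimax gain, and the constant is sharp. For predicting $m$ outputs with unit measurement covariance, every set of models of order $n$, finite or not, admits the bound $17nm(1+\gamma^2)$, and the order $nm$ is sharp. In a two-model example, the Bayesian and the deterministic minimax estimators both have unbounded worst-case mean-square error, while the optimum is $1+\sqrt3$.
\end{abstract}

\section{INTRODUCTION}
\subsection{Problem Statement}
Let the data be generated by
\begin{equation}
\label{eq:dyn}
\begin{aligned}
x_{t+1}&=F_ix_t+G_iu_t+w_t,\\
y_t&=H_ix_t+v_t,\qquad 0\le t\le N-1,
\end{aligned}
\end{equation}
with $x_t\in\R^n$, $y_t\in\R^m$ and a known deterministic input $u$. The index $i$ is constant and unknown. It ranges over $1,\dots,K$ with $K\ge2$, except in Theorem~\ref{thm:order}, which allows any set of models. An \emph{estimator} is a Borel function $\varphi$ of the record $\y=(y_0,\dots,y_{N-1})$. Its target is $z=C_ix_N\in\R^q$, so output prediction is the case $C_i=H_i$.

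Given a nominal state $\hat x_0$ and positive definite $P_0,Q,R$, collect the normalized disturbances in the vector
\[
d=\big(P_0^{-1/2}(x_0-\hat x_0),\ (Q^{-1/2}w_t)_{t<N},\ (R^{-1/2}v_t)_{t<N}\big).
\]
We call the law of $d$ \emph{white} if $\E d=0$ and $\E dd^\top=I$. Neither independence nor higher moments are assumed. The \emph{risk} under model $i$ and the minimax risk are
\begin{equation}
\label{eq:risk}
\rho_i(\varphi)=\sup_{d\text{ white}}\E|\varphi(\y)-z|^2,
\qquad
\Risk_N=\inf_\varphi\sup_i\rho_i(\varphi).
\end{equation}
With one model, the Kalman filter \cite{Kalman} solves this problem: its error is the same under all white laws, and it is optimal under the Gaussian one. We ask what takes its place when there are several models, and whether the risk can be kept bounded as $N$ grows.

\subsection{Background}
The classical multiple-model estimator averages Kalman filters with Gaussian posterior weights \cite{Magill,Lainiotis}. The individual filters need only second moments, but the weights rely on the Gaussian law. Motivated in part by this sensitivity, Kjellqvist and Rantzer \cite{KR} adopted the deterministic requirement $|\varphi(\y)-z|\le\gamma|d|$ and reduced the design to a convex program over a bank of Kalman filters. They left infinite model sets for future work. Kjellqvist \cite{Kj} later bounded the best $\gamma$ using pairs of models. A related rule selects the model that needs the least disturbance energy \cite{Hassani}.

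Under persistent noise $\E|d|^2$ is of order $N$, so a gain bound gives no time-uniform bound on the mean-square error. Section~\ref{sec:example} shows that all three of these estimators can in fact have unbounded risk.

Minimax mean-square filtering has been developed for uncertain noise in a single model \cite{VP,Wass}, and for uncertain dynamics within the class of linear filters \cite{MM}. Work on online prediction under adversarial noise bounds cumulative regret \cite{Ghai,PZ}, which is a different criterion from the error at a prescribed time.

The closest methods come from statistics. Affine estimators of linear functionals are nearly optimal over convex sets \cite{Donoho}, but need not be over unions of such sets \cite{CL}. For unions, Juditsky and Nemirovski \cite{JN} combine pairwise affine estimators by max--min operations. They prove near-optimality for specified observation laws, such as the Gaussian and Poisson laws. The max--min combination used below is their idea. We also use the duality theory of moment problems \cite{Isii}.

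\subsection{Contribution}
For scalar targets we solve \eqref{eq:risk} exactly and describe every achievable vector of risks (Theorem~\ref{thm:main}). To our knowledge, no exact solution was known for more than one model. For vector targets, we show that a reweighted form of the estimator in \cite{KR} loses nothing, and we compute weights that are optimal within a factor of two (Theorem~\ref{thm:vector}).

The remaining results assume $u=0$, $\hat x_0=0$ and $P_0=Q$. For scalar targets, we give a finite-dimensional estimator that minimizes the largest risk over all horizons (Theorem~\ref{thm:stat}), and we find the largest possible ratio between risk and squared deterministic gain (Theorem~\ref{thm:K}). For output prediction we obtain a bound that does not depend on the number of models (Theorem~\ref{thm:order}). Finally, we give a pair of models for which convergence to the correct Kalman filter is incompatible with bounded risk (Theorem~\ref{thm:learn}).

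\subsection{Outline}
Section~\ref{sec:notation} fixes notation. Sections~\ref{sec:main} and~\ref{sec:stat} treat the finite-horizon and stationary problems. Section~\ref{sec:gain} compares the risk with the deterministic gain, Section~\ref{sec:example} gives two examples, and Section~\ref{sec:concl} concludes. Four lemmata are proved in the Appendix.

\section{NOTATION}
\label{sec:notation}
The Euclidean and $\ell_2$ norms are written $|\cdot|$, and $|x|_W^2=x^\top Wx$. The symbols $\succ$ and $\succeq$ denote the usual orders on symmetric matrices. We write $M^+$ for the pseudoinverse, $\otimes$ for the Kronecker product and $e_k$ for a coordinate vector. For a system $(F,H,Q,R)$, the Kalman prediction and innovation covariances are generated by
\[
S_t=R+HP_tH^\top,\qquad P_{t+1}=Q+F(P_t-P_tH^\top S_t^{-1}HP_t)F^\top .
\]

\section{DISTRIBUTION-FREE MULTIPLE MODEL FILTERING}
\label{sec:main}
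Put $\delta=(d,1)$ and $Y=(\y,1)$, where the constant entry accounts for $u$ and $\hat x_0$. Under model $i$,
\[
Y=A_i\delta,\qquad z=B_i\delta,
\]
with matrices determined by \eqref{eq:dyn}. Since $v$ is unrestricted, every model can produce every record, and $A_i$ has full row rank.

By Lemma~\ref{lem:moment}, $\rho_i(\varphi)\le r_i<\infty$ if and only if there is $W_i\succeq0$ with
\begin{equation}
\label{eq:cert}
\tr W_i\le r_i,\qquad |\varphi(\y)-B_i\delta|\le|\delta|_{W_i}\quad\text{for all }d .
\end{equation}
Thus a risk bound is a deterministic gain bound in which the weight is free to be designed and is charged by its trace.

We record two consequences. First, any law with $\E\delta\delta^\top\preceq\kappa I$ satisfies
\begin{equation}
\label{eq:dom}
\E|\varphi(\y)-z|^2\le\kappa\,\rho_i(\varphi)\quad\text{under model }i .
\end{equation}
Second, if \eqref{eq:cert} holds for $i$ and $j$, then
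\begin{equation}
\label{eq:pair}
|B_i\delta-B_j\delta'|\le|\delta|_{W_i}+|\delta'|_{W_j}
\quad\text{whenever }A_i\delta=A_j\delta' .
\end{equation}
Here the common last entry of $\delta$ and $\delta'$ may be arbitrary. When it equals one, \eqref{eq:pair} is the triangle inequality. Scaling gives all nonzero values, and those pairs are dense in the subspace $\{A_i\delta=A_j\delta'\}$.

\begin{theorem}
\label{thm:main}
Let $q=1$ and $r_1,\dots,r_K\in\R$. An estimator with $\rho_i(\varphi)\le r_i$ for every $i$ exists if and only if there are symmetric matrices $W_i$ and row vectors $h_{ij}=h_{ji}$ such that
\begin{equation}
\label{eq:lmi}
\tr W_i\le r_i,\qquad
\begin{bmatrix}W_i&(B_i-h_{ij}A_i)^\top\\ B_i-h_{ij}A_i&1\end{bmatrix}\succeq0
\quad\text{for all }i\ne j .
\end{equation}
In that case, one such estimator is
\begin{equation}
\label{eq:maxmin}
\varphi^\star(\y)=\max_i\ \min_{j\ne i}\ h_{ij}Y .
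\end{equation}
\end{theorem}
\begin{proof}
Suppose that \eqref{eq:lmi} holds, and write $g_{ij}=B_i-h_{ij}A_i$. Let $i$ be the true model. By definition, $\varphi^\star\ge\min_{j\ne i}h_{ij}Y$. For $k\ne i$ we have $\min_{j\ne k}h_{kj}Y\le h_{ki}Y=h_{ik}Y$, and therefore $\varphi^\star\le\max_{j\ne i}h_{ij}Y$. The estimate thus lies between the outputs of two filters that were designed for the true model. Hence
\begin{equation}
\label{eq:maxerr}
|\varphi^\star(\y)-z|^2\le\max_{j\ne i}|g_{ij}\delta|^2\le|\delta|_{W_i}^2 ,
\end{equation}
where the last step is a Schur complement. Under a white law the right side has mean $\tr W_i\le r_i$.

Conversely, let an arbitrary estimator have the stated risks, and take $W_i$ from \eqref{eq:cert}. Fix $i<j$. By \eqref{eq:pair}, the functional $B_i\delta-B_j\delta'$ on $\mathcal V=\ker[A_i,\,-A_j]$ is dominated by the seminorm $|\delta|_{W_i}+|\delta'|_{W_j}$. The Hahn--Banach theorem extends it to a functional $g\delta-g'\delta'$ on the whole space, with the same bound. Setting either argument to zero gives
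\[
g^\top g\preceq W_i,\qquad g'^\top g'\preceq W_j .
\]
The functional $(B_i-g)\delta-(B_j-g')\delta'$ vanishes on $\mathcal V$, so it equals $h(A_i\delta-A_j\delta')$ for some row vector $h$. Then $g=B_i-hA_i$ and $g'=B_j-hA_j$, and $h_{ij}=h_{ji}=h$ satisfies \eqref{eq:lmi}.
\end{proof}

\begin{cor}
\label{cor:sdp}
For $q=1$, the minimax risk $\Risk_N$ is the least $r$ for which \eqref{eq:lmi} is feasible with $r_1=\dots=r_K=r$. It is attained by \eqref{eq:maxmin}. This estimator is affine when $K=2$, and is the median of three affine filters when $K=3$.
\end{cor}
\begin{proof}
The program is feasible for large $r$. Its sublevel sets are compact, because the $A_i$ have full row rank, so the minimum is attained. The special cases follow from \eqref{eq:maxmin}.
\end{proof}

\begin{remark}
The filters must be designed together, because the $K-1$ filters that involve model $i$ share the matrix $W_i$. Their common cost is small when their error vectors lie near a subspace of low dimension.
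\end{remark}
\begin{remark}
Only the matrices $A_i,B_i$ enter this section. Its results therefore also cover time-varying systems, and covariances that depend on time and on the model.
\end{remark}

\subsection{On vector targets}
For weights $W_i\succeq0$, define
\begin{equation}
\label{eq:phiW}
\varphi_W(\y)=\argmin_{\hat z}\ \sup_{i,\ \delta:\,A_i\delta=Y}\Big\{|\hat z-B_i\delta|^2-|\delta|_{W_i}^2\Big\}.
\end{equation}
The choice $|\delta|_{W_i}=\gamma|d|$ gives the estimator of \cite{KR}. We use \eqref{eq:phiW} only when, for each record, some $\hat z$ makes the supremum nonpositive. The objective is strongly convex in $\hat z$. It is lower semicontinuous in $(\hat z,\y)$, as one sees by taking the supremum over $(i,x_0,w)$. The minimizer is therefore unique and Borel, and $\rho_i(\varphi_W)\le\tr W_i$.

\begin{theorem}
\label{thm:vector}
Let $q\ge1$. For every estimator $\varphi$ with finite risks there are weights such that $\rho_i(\varphi_W)\le\rho_i(\varphi)$ for all $i$. Moreover, let $(r^\star,W)$ minimize $r$ subject to the linear matrix inequalities $W_i\succeq0$, $\tr W_i\le r$ and
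\begin{equation}
\label{eq:quadpair}
|B_i\delta-B_j\delta'|^2\le|\delta|_{W_i}^2+|\delta'|_{W_j}^2\quad\text{on }\ker[A_i,\,-A_j],
\end{equation}
for all $i,j$, including $i=j$. Then $\max_i\rho_i(\varphi_W)\le r^\star\le2\Risk_N$.
\end{theorem}
\begin{proof}
With the weights from \eqref{eq:cert}, the point $\hat z=\varphi(\y)$ makes the supremum in \eqref{eq:phiW} nonpositive. This proves the first claim. Under \eqref{eq:quadpair}, Lemma~\ref{lem:balls} supplies such a point, so the risks are at most $r^\star$. Finally, \eqref{eq:pair} shows that twice the weights of any estimator satisfy \eqref{eq:quadpair}.
\end{proof}

\section{STATIONARY SOLUTION}
\label{sec:stat}
From now on, the models are time-invariant and
\begin{equation}
\label{eq:rest}
u=0,\qquad \hat x_0=0,\qquad P_0=Q .
\end{equation}
Equivalently, the system is at rest at negative times and $x_0=w_{-1}$. We drop the constant entries of $\delta$ and $Y$. Deleting the corresponding entries of $h_{ij}$ and $W_i$ preserves \eqref{eq:pair} and \eqref{eq:lmi}. Put $\Risk_\infty=\sup_N\Risk_N$.

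Let $q=1$, and write the pair filters as $h_{ij}\y=\sum_{k<N}\eta_{ij,k}^\top y_{N-1-k}$, with $\eta_{ij,k}=\eta_{ji,k}\in\R^m$. For each ordered pair $i\ne j$, introduce the adjoint state
\[
\psi_{ij,0}=C_i^\top,\qquad \psi_{ij,k+1}=F_i^\top\psi_{ij,k}-H_i^\top\eta_{ij,k}.
\]
Under model $i$, a telescoping sum gives
\begin{equation}
\label{eq:adjerr}
z-h_{ij}\y=\sum_{k=0}^{N}\psi_{ij,k}^\top w_{N-1-k}-\sum_{k=0}^{N-1}\eta_{ij,k}^\top v_{N-1-k}.
\end{equation}
Stack the adjoint states over ordered pairs and the coefficients over unordered pairs, to obtain
\begin{equation}
\label{eq:adj}
\psi_{k+1}=\cA\psi_k+\cB\eta_k,\qquad \psi_k\in\R^{nK(K-1)} .
\end{equation}
Let $\cC_i\psi+\cD_i\eta$ be the stack over $j\ne i$ of $(Q^{1/2}\psi_{ij},-R^{1/2}\eta_{ij})$. Let $\cC$ and $\cD$ be the stacks of the $\cC_i$ and the $\cD_i$.

Let $\mathcal S$ be the stabilizable subspace of $(\cA,\cB)$, that is, the set of initial states from which \eqref{eq:adj} has a square-summable solution $(\psi,\eta)$. It is $\cA$-invariant and contains the range of $\cB$.

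\begin{theorem}
\label{thm:stat}
Assume \eqref{eq:rest} and $q=1$. Then $\Risk_\infty<\infty$ if and only if $\psi_0\in\mathcal S$. In that case the following hold.
\begin{enumerate}
\item[(a)] There is a matrix $\cL$, with block rows $\cL_{ij}=\cL_{ji}$ indexed by unordered pairs, such that the estimator
\begin{equation}
\label{eq:filter}
\begin{aligned}
\Xi_{t+1}&=(\cA+\cB\cL)\,\Xi_t+\psi_0y_t^\top,\qquad \Xi_0=0,\\
\hat z_N&=\max_i\ \min_{j\ne i}\ \tr(\cL_{ij}\Xi_N)
\end{aligned}
\end{equation}
has risk at most $\Risk_\infty$ for every model and every $N$. Its linear part has a stable realization of order at most $mnK(K-1)$.
\item[(b)] Restrict \eqref{eq:adj} and $\cC$ to $\mathcal S$. For a positive probability vector $\theta$, let $V(\theta)$ be the infimum of $r$ over matrices $X\succ0$, $U$ and $M_i\succ0$, where each $M_i$ has size $K-1$ and diagonal entries at most one, subject to
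\[
\begin{bmatrix}r&\psi_0^\top\\ \psi_0&X\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}X&*&*\\ \cA X+\cB U&X&0\\ \cC X+\cD U&0&\diag_i(\theta_i^{-1}M_i\otimes I)\end{bmatrix}\succeq0 .
\]
The stars are determined by symmetry. Then $V$ is concave and $\Risk_\infty=\sup_\theta V(\theta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a square-summable solution of \eqref{eq:adj} from $\psi_0$, put
\[
g_{ij}=(Q^{1/2}\psi_{ij,k},-R^{1/2}\eta_{ij,k})_{k\ge0},\qquad \tau_i=\tau\big((g_{ij})_{j\ne i}\big),
\]
with $\tau$ as in Lemma~\ref{lem:tau}. We first show that
\begin{equation}
\label{eq:infhor}
\Risk_\infty=\min\ \max_i\tau_i ,
\end{equation}
where the minimum is over these solutions and is $\infty$ if there are none.

By \eqref{eq:adjerr}, the error vectors at horizon $N$ are truncations of the $g_{ij}$. Truncation does not increase $\tau$. Theorem~\ref{thm:main} therefore shows that the max--min of these filters has risk at most $\tau_i$ under model $i$, at every horizon.

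Conversely, let $\Risk_\infty<\infty$, and take optimal filters for each $N$. Their error vectors are uniformly bounded, so a subsequence converges entrywise. The limit solves \eqref{eq:adj}, and each of its truncations has $\tau_i\le\Risk_\infty$. It is therefore square summable, and continuity of $\tau$ gives $\tau_i\le\Risk_\infty$ for the whole sequence. This proves \eqref{eq:infhor} and the finiteness criterion.

(a) Take a minimizer in \eqref{eq:infhor} and form
\[
Z=\sum_{k\ge0}\begin{bmatrix}\psi_k\\ \eta_k\end{bmatrix}\begin{bmatrix}\psi_k\\ \eta_k\end{bmatrix}^\top,
\qquad \cL=Z_{21}Z_{11}^+,\qquad \cA_c=\cA+\cB\cL .
\]
A Schur complement gives
$Z\succeq\left[\begin{smallmatrix}I\\ \cL\end{smallmatrix}\right]Z_{11}\left[\begin{smallmatrix}I\\ \cL\end{smallmatrix}\right]^\top$. Hence
\[
Z_{11}=\psi_0\psi_0^\top+[\cA\ \ \cB]\,Z\,[\cA\ \ \cB]^\top\succeq\psi_0\psi_0^\top+\cA_cZ_{11}\cA_c^\top .
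\]
Let $\psi_k'=\cA_c^k\psi_0$ and $\eta_k'=\cL\psi_k'$. Iterating the last inequality gives $\sum_k\psi'_k\psi_k'^\top\preceq Z_{11}$, so the matrix $Z'$ of the new solution satisfies $Z'\preceq Z$.

For any coefficients $a_j$, the number $|\sum_ja_jg_{ij}|^2$ is the inner product of $Z$ with a fixed positive semidefinite matrix. Thus each Gram matrix of the new solution is dominated by that of the old one. By Lemma~\ref{lem:tau}, the new solution is also optimal. Its pair filters are
\[
\sum_{k<N}y_{N-1-k}^\top\cL_{ij}\cA_c^k\psi_0=\tr(\cL_{ij}\Xi_N).
\]
The columns of $\Xi_t$ stay in the span of the $\psi'_k$. On this span $\cA_c$ is stable, because $\psi_k'\to0$.

(b) The $\tau_i$ are convex functions of the solution. By convex duality, \eqref{eq:infhor} equals the maximum over probability vectors of the concave function $\widetilde V(\theta)=\inf\sum_i\theta_i\tau_i$. By concavity, positive vectors give the same supremum. Lemma~\ref{lem:tau} yields
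\[
\widetilde V(\theta)=\inf_{M_1,\dots,M_K}\ \inf_\eta\ \sum_{k\ge0}\sum_i\theta_i\,|\cC_i\psi_k+\cD_i\eta_k|^2_{(M_i\otimes I)^{-1}} .
\]
The inner problem is a stabilizable linear-quadratic problem with positive definite weights. We use the standard substitution $P=X^{-1}$, $\cL=UX^{-1}$ \cite{Boyd}. The two inequalities in (b) become $|\psi_0|_P^2\le r$ and
\[
P\succeq\cA_c^\top P\cA_c+\sum_i\theta_i(\cC_i+\cD_i\cL)^\top(M_i\otimes I)^{-1}(\cC_i+\cD_i\cL).
\]
Every feasible point bounds the cost of the feedback $\cL$ by $r$. The Riccati solution is feasible with $r$ equal to the optimal cost. Hence $V=\widetilde V$.
\end{proof}

\section{RISK AND DETERMINISTIC GAIN}
\label{sec:gain}
Let $\gamma_N$ be the infimum of the numbers $\gamma$ for which some estimator satisfies $|\varphi(\y)-z|\le\gamma|d|$ for all models and disturbances. This is the criterion of \cite{KR}, required for every record. Put $\gamma_\infty=\sup_N\gamma_N$. Although white noise has energy of order $N$, the optimal risk is controlled by this gain with no dependence on $N$.

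\begin{theorem}
\label{thm:K}
Assume \eqref{eq:rest} and $q=1$. Then
\[
\gamma_N^2\le\Risk_N\le(K-1)\gamma_N^2 .
\]
For each $K\ge2$ and $N\ge1$, no constant smaller than $K-1$ is valid for all model sets.
\end{theorem}
\begin{proof}
The first inequality follows from \eqref{eq:maxerr}, since $W_i\preceq(\tr W_i)I$. For $\gamma>\gamma_N$, condition \eqref{eq:pair} holds with $W_i=\gamma^2I$. The Hahn--Banach step in Theorem~\ref{thm:main} then gives pair filters with $|g_{ij}|\le\gamma$. These filters satisfy \eqref{eq:lmi} with the new weights $\sum_{j\ne i}g_{ij}^\top g_{ij}$, whose traces are at most $(K-1)\gamma^2$.

For sharpness, take $Q=I$, $R=I$ and one output $y^{ij}$ for each unordered pair. Model $i$ has states $\zeta$ and $\xi_j$, $j\ne i$. Apart from the noise, they evolve by
\[
\xi_j^+=0,\qquad \zeta^+=\beta\sum_{j\ne i}\sgn(i-j)\,\xi_j .
\]
Its noise-free outputs are $y^{ij}=\beta\xi_j$, and zero for pairs that do not contain $i$. The target is $\zeta_N/\beta$.

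Under models $i$ and $j$, the filter
\[
\beta^{-1}\sum_{l\ne i,j}\big(\sgn(i-l)\,y_{N-1}^{il}+\sgn(j-l)\,y_{N-1}^{jl}\big)
\]
has an error vector of squared norm $1+(2K-3)/\beta^2$. By \eqref{eq:maxerr}, this number bounds $\gamma_N^2$.

Now consider a unit impulse that sets $\xi_j=1$ at time $N-1$ in model $i$, and one that sets $\xi_i=1$ in model $j$. They produce the same record, and their targets differ by two. By \eqref{eq:pair}, the corresponding diagonal entries of $W_i$ and $W_j$ sum to at least two. Summing over pairs gives $\sum_i\tr W_i\ge K(K-1)$, so $\Risk_N\ge K-1$. Let $\beta\to\infty$.
\end{proof}

\begin{remark}
For Gaussian noise, \eqref{eq:maxerr} with $|g_{ij}|\le\gamma$ gives a mean-square error of $O(\gamma^2\log K)$. The linear growth in $K$ is therefore caused by the unknown noise law.
\end{remark}

For output prediction, the order of the models limits this growth. Give $v_t$ and $w_{t-1}$ the time label $t$, and let $\Lambda$ be the diagonal matrix that weights label $t$ by $\lambda^{N-t}$. With weights proportional to $\Lambda$, \eqref{eq:phiW} is the estimator of \cite{KR} with exponential forgetting.

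\begin{theorem}
\label{thm:order}
Assume \eqref{eq:rest}, $R=I$ and $C_i=H_i$. Consider any set of models of order $n$, finite or infinite, with $\gamma_\infty<\infty$. Put
\[
\lambda=\frac{2n}{2n+1},\qquad s=2\mathrm e\,(1+\gamma_\infty^2).
\]
For every model and every $N$, the estimator \eqref{eq:phiW} with $W_i=s\Lambda$ has risk at most
\[
(2n+1)\,m\,s\le17\,nm\,(1+\gamma_\infty^2).
\]
Conversely, for all $n,m$ and $2\le K\le nm+1$, there is a set of $K$ such models with $\gamma_\infty\le7$ and $\Risk_\infty\ge K-1$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Fix two models, possibly equal. Their difference system has order $2n$ and matrices
\[
\diag(F_i,F_j),\qquad H=[H_i,\,-H_j],\qquad \diag(Q,Q),\qquad 2I .
\]
For this system, the least disturbance energy that reaches a state $x$ at time $N$ with zero record is $|x|^2_{P_N^{-1}}$. This is the least-squares interpretation of the Kalman filter; see the appendix of \cite{KR}. Hence the largest eigenvalue of $HP_NH^\top$ is the supremum of
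\[
|z-z'|^2\big/\big(|d|^2+|d'|^2\big)
\]
over disturbances that give the two models the same record. Since $|z-z'|\le\gamma_\infty(|d|+|d'|)$, we obtain $S_N\preceq2(1+\gamma_\infty^2)I$ for all $N$.

Multiply every signal with label $t$ by $\lambda^{(N-t)/2}$. This leaves the target unchanged, multiplies the state matrices by $\lambda^{-1/2}$, and turns $|d|_\Lambda$ into the ordinary norm. By Lemma~\ref{lem:scale} and $\lambda^{-2n}\le\mathrm e$, the innovation covariances of the scaled difference system are at most $sI$. Thus, whenever the records agree,
\[
|z-z'|^2\le s\big(|d|_\Lambda^2+|d'|_\Lambda^2\big).
\]
Lemma~\ref{lem:balls} now gives $|\varphi_W(\y)-z|^2\le s|d|_\Lambda^2$ for all models and disturbances.

Fix the true model, and let $\Pi$ be the orthogonal projection onto the row space of the map $d\mapsto(\y,z)$. The disturbance $\Pi d$ gives the same record and target as $d$. The squared error is therefore at most $s|\Pi d|^2_\Lambda$, and the risk is at most $s\tr(\Lambda\Pi)$.

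Let $E_k$ be the projection onto the labels greater than $N-k$. It annihilates the rows that belong to $y_t$ for $t\le N-k$. At most $mk$ rows remain, so $\tr(E_k\Pi)\le mk$. Since $\Lambda=\sum_{k\ge1}(\lambda^{k-1}-\lambda^k)E_k$,
\[
\tr(\Lambda\Pi)\le m\sum_{k\ge1}k(\lambda^{k-1}-\lambda^k)=\frac m{1-\lambda}=(2n+1)m .
\]

\emph{Lower bound.} Take $Q=I$, and let model $0$ have $F=0$ and $H=0$. Choose $K-1$ distinct pairs $(j,l)$ with $1\le j\le n$ and $1\le l\le m$. The state matrix of model $(j,l)$ acts by
\[
e_1\mapsto e_2\mapsto\dots\mapsto e_j\mapsto2e_1
\]
and vanishes on the other coordinates. Its output matrix is $\epsilon e_le_1^\top$, with $\epsilon>0$ small.

Let $\sigma$ denote the unit delay. For two models, let $a(\sigma)$ be the product of $1-2\sigma^j$ over the distinct values of $j$ that occur in them. Under either model, the predictor $(1-a(\sigma))y_N$ has error at most $(\sqrt{24}+O(\epsilon))|d|$, uniformly in $N$. Indeed, the squared coefficients of $1-a$ sum to at most $24$. The process disturbances enter through a finite impulse response proportional to $\epsilon$. For small $\epsilon$, \eqref{eq:quadpair} therefore holds with $W_i=49I$, and Lemma~\ref{lem:balls} gives $\gamma_\infty\le7$.

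Suppose that $\Risk_\infty<r$. For each $N$, take weights with traces at most $r$ that satisfy \eqref{eq:pair}. In model $(j,l)$, consider the free motion in the first $j$ coordinates that ends at $x_N=e_1/\epsilon$. Its initial state tends to zero as $N\to\infty$, and its target is $e_l$. Its record is $2^{-k}e_l$ at the times $N-kj$, $k\ge1$, and zero at other times.

Model $0$ produces the same record with target zero, using a disturbance $d^{jl}$ that consists of measurement noise alone. By \eqref{eq:pair}, $|d^{jl}|_{W_0}\ge1-o(1)$. The matrix with columns $d^{jl}$ is $\sum_{k\ge1}2^{-k}U_k$, where each $U_k$ is a partial isometry, so its norm is at most one. Consequently
\[
(K-1)(1-o(1))\le\sum_{(j,l)}|d^{jl}|_{W_0}^2\le\tr W_0\le r .
\]
Let $N\to\infty$.
\end{proof}

\begin{remark}
For prediction of a scalar output, Theorems~\ref{thm:K} and~\ref{thm:order} determine the supremum of $\Risk_\infty/(1+\gamma_\infty^2)$ over sets of at most $K$ models of order $n$. It is $\min\{K-1,n\}$, up to absolute constants.
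\end{remark}
\begin{remark}
The nonlinearity in \eqref{eq:maxmin} can reduce the risk exponentially. In the last construction with $m=1$, we have $\Risk_\infty\le49(K-1)$. A linear time-invariant predictor $h(\sigma)$ with bounded risk must reproduce every unstable mode, so $1-h$ vanishes at the roots of each $1-2\sigma^j$. The moduli of these roots have product $2^{-(K-1)}$. Jensen's formula gives $|1-h|\ge2^{K-1}$, so the risk under model $0$ approaches at least $4^{K-1}-1$.
\end{remark}

\section{EXAMPLES}
\label{sec:example}
Both examples concern prediction of $z=x_N$ in the scalar system
\[
x_{t+1}=Fx_t+w_t,\qquad y_t=x_t+v_t,\qquad Q=R=P_0=1,\quad \hat x_0=0 .
\]

\subsection{An unknown sign}
Take $F\in\{1,-1\}$, as in \cite{KR}. Let $\breve x_\pm$ be the two Kalman predictions, and let $c_\pm$ be the least disturbance energies that explain the record.

The two Riccati sequences coincide. Hence the Bayesian estimator with equal priors is a convex combination of $\breve x_+$ and $\breve x_-$, with weight at least $1/2$ on the model of lower energy. The same is true of the minimum-energy rule. It is also true of the estimator in \cite{KR}, which here minimizes
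\[
\max_\pm\Big\{\frac{(\hat z-\breve x_\pm)^2}{1-P_N/\gamma^2}-\gamma^2c_\pm\Big\}
\]
for a level $\gamma^2>P_N$ that may depend on the data.

\begin{theorem}
\label{thm:sign}
For $F\in\{1,-1\}$, we have $\Risk_\infty=1+\sqrt3$. This value is attained by
\[
\hat z_{t+2}=\hat z_t+(\sqrt3-1)(y_t-\hat z_t),\qquad \hat z_0=\hat z_1=0 .
\]
Every convex combination of $\breve x_\pm$ that puts weight at least $1/2$ on $\breve x_-$ when $c_-<c_+$ has risk at least $c\sqrt N$ for all large $N$. Here $c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
By \eqref{eq:infhor}, one linear filter is optimal. Changing the signs of its coefficients at odd lags interchanges its risks under the two models. By convexity, some optimal filter uses only even lags. Under either model, every second sample of $x$ forms a random walk with increment variance two. The stationary prediction variance solves $P=2+P/(1+P)$. Hence $P=1+\sqrt3$, and the filter gain is $P/(1+P)=\sqrt3-1$.

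For the second claim, let $J$ be the $N\times N$ matrix with ones on the two diagonals adjacent to the main one, and zeros elsewhere. Minimizing the energy over the states gives
\[
c_\pm=|\y|^2-\y^\top(3I\mp J-e_Ne_N^\top)^{-1}\y .
\]
Write $c_+-c_-=\y^\top D\y$. Since $0\le c_\pm\le|\y|^2$, the norm of $D$ is at most one. Up to a perturbation of rank at most two, $D$ equals $(3I+J)^{-1}-(3I-J)^{-1}$. The eigenvalues of $J$ are $2\cos(k\pi/(N+1))$, and at least $\lfloor N/3\rfloor$ of them are at most $-1$. Hence $D$ has $p=\lfloor N/3\rfloor-2$ orthonormal eigenvectors $f_k$ with eigenvalues at least $1/4$.

Let $F=1$, $x_0=0$ and $L=\lfloor\sqrt p/2\rfloor$. Set $w_t=L^{-1/2}$ in the last $L$ steps and $w_t=0$ before. Draw the vector $v$ uniformly from $\{\pm\sqrt p\,f_k\}$. Then $\E dd^\top\preceq I$ and, with $\delta=(d,1)$, $\E\delta\delta^\top\preceq2I$.

We have $z=\sqrt L$ and $\y=v+b$, where $0\le b_t\le\sqrt L$ and $|b|^2<L^2\le p/4$. On the event $v^\top Db\ge0$, which has probability at least $1/2$, it follows that $c_-<c_+$. On this event,
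\[
|z-\varphi(\y)|\ge\tfrac12|z-\breve x_-|-\tfrac12|z-\breve x_+| .
\]
The correct filter satisfies $\E|z-\breve x_+|^2\le P_N\le2$. The other filter obeys
\[
\breve x_{t+1}=-(1-k_t)\breve x_t-k_ty_t,\qquad k_t=\frac{P_t}{1+P_t}\in[\tfrac12,1).
\]
Its coefficients have absolute sum at most one, so its response to $v$ has second moment at most one. Its response to $b$ is bounded in magnitude by $\sqrt L$ at all times. The last step of the recursion then shows that this response is at most $\sqrt L/2$ at time $N$. Thus
\[
\big(\E|z-\varphi(\y)|^2\big)^{1/2}\ge\frac{\sqrt L}{4\sqrt2}-\frac{1+\sqrt2}2 .
\]
Since $L$ is of order $\sqrt N$, the claim follows from \eqref{eq:dom}.
\end{proof}

\subsection{The cost of learning}
One might hope for an estimator that has bounded risk and also converges to the correct Kalman filter when the noise is Gaussian. This is impossible in general. The proof is a two-point argument of the kind used in \cite{BL}.

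\begin{theorem}
\label{thm:learn}
Let $F\in\{0,2\}$ and $N\ge1$. Suppose that, for $F=0$ and Gaussian white noise, the mean-square error of $\varphi$ exceeds that of the Kalman filter by at most $\varepsilon\in(0,1/2]$. Then its risk for $F=2$ is at least
\[
\tfrac12(a-1)^2,\qquad a=\min\big\{2^N,\sqrt{6\log(1/\varepsilon)}\big\}.
\]
In particular, if the excess tends to zero as $N\to\infty$, then the risk tends to infinity.
\end{theorem}
\begin{proof}
For $F=0$, the record has law $\mathcal N(0,2I)$ and the Kalman prediction is zero. Hence $\E\varphi^2\le\varepsilon$ under this law.

For $F=2$, take $x_0=2^{-N}a$, $w=0$ and $v\sim\mathcal N(0,2I)$. Then $z=a$, and $\delta=(d,1)$ satisfies $\E\delta\delta^\top\preceq2I$. The law of the record is the previous one shifted by a vector of squared norm at most $a^2/3$. The likelihood ratio thus has second moment at most $\exp(a^2/6)$. By the Cauchy--Schwarz inequality, $\E|\varphi|\le\sqrt\varepsilon\exp(a^2/12)\le1$ under the shifted law. Therefore $\E|\varphi-a|^2\ge(a-1)^2$, and \eqref{eq:dom} completes the proof.
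\end{proof}

\begin{remark}
The order $\log(1/\varepsilon)$ is attained. The predictor $2y_{N-1}$ has risk at most $9$. Taking the point closest to zero within distance $b$ of it gives risk at most $(3+b)^2$, with $\varepsilon\le8\exp(-b^2/16)$.
\end{remark}

\section{CONCLUSIONS}
\label{sec:concl}
When only the first two moments of the noise are known, a scalar target is estimated optimally by one affine filter for each pair of models, followed by a max--min. For time-invariant, input-free systems started at rest, the filters can be taken finite-dimensional, and the risk can be kept bounded exactly when the deterministic gain can. An estimator designed for the gain alone may still have unbounded risk. For output prediction, forgetting on a time scale proportional to the model order removes this defect, even for infinite model sets.

Our upper bounds hold in particular for independent noise with the given moments. The lower bounds use dependent laws, so the minimax risk under independence may be smaller. That problem remains open, as do efficient exact computation for vector targets and the case of inputs generated by feedback.

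\section*{APPENDIX --- SUPPORTING LEMMATA}
The first lemma is a case of moment duality \cite{Isii}.
\begin{lemma}
\label{lem:moment}
Let $f\ge0$ be a Borel function of $d$, let $\delta=(d,1)$, and let $r<\infty$. Then $\E f(d)\le r$ for every white law if and only if there is $W\succeq0$ with $\tr W\le r$ and $f(d)\le|\delta|_W^2$ for all $d$.
\end{lemma}
\begin{proof}
Sufficiency follows by taking expectations. For necessity, consider the convex cone of finite sums $M=\sum_kp_k\delta_k\delta_k^\top$, with $p_k>0$ and $\delta_k=(d_k,1)$. Let $\Phi(M)$ be the supremum of $\sum_kp_kf(d_k)$ over all such representations of $M$.

The cone contains every $M\succ0$. To see this, factor $M=LL^\top$, multiply $L$ on the right by an orthogonal matrix so that its last row has no zero entry, and rescale the columns.

Representations of $I$ are white laws, so $\Phi(I)\le r$. The function $\Phi$ is nonnegative, superadditive and positively homogeneous. It is finite on the cone, since $I-\epsilon M\succ0$ implies $\epsilon\Phi(M)\le\Phi(I)$. Being concave, it has a symmetric supergradient $W$ at the interior point $I$.

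Homogeneity gives $\tr W=\Phi(I)$, and hence $\Phi(M)\le\tr(WM)$ on the cone. Taking $M=\delta\delta^\top$ yields $0\le f(d)\le\delta^\top W\delta$. Scaling and continuity give $W\succeq0$.
\end{proof}

The next argument is familiar from the theorems of Jung and Kirszbraun.
\begin{lemma}
\label{lem:balls}
Let $(z_a,r_a)$ be a nonempty family in $\R^q\times[0,\infty)$ with $|z_a-z_b|^2\le r_a+r_b$ for all $a,b$. Then some $\hat z$ satisfies $|\hat z-z_a|^2\le r_a$ for all $a$.
\end{lemma}
\begin{proof}
By compactness of closed balls, we may assume that the family is finite. Let $\hat z$ minimize $\max_a\{|\hat z-z_a|^2-r_a\}$. Optimality gives $\hat z=\sum_a\theta_az_a$, for a probability vector $\theta$ supported on the active indices. The minimum therefore equals
\[
\sum_a\theta_a\big(|\hat z-z_a|^2-r_a\big)=\tfrac12\sum_{a,b}\theta_a\theta_b\big(|z_a-z_b|^2-r_a-r_b\big)\le0 .\qedhere
\]
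\end{proof}

Up to normalization, the following quantity is the square of a factorization norm that also appears in differential privacy \cite{ENU}.
\begin{lemma}
\label{lem:tau}
Let $g_1,\dots,g_p\in\ell_2$ have Gram matrix $\Gamma$. Let $\tau(g)$ be the least trace of an operator $W$ with $\langle g_j,d\rangle^2\le|d|_W^2$ for all $j$ and $d$. Then
\[
\tau(g)=\inf\{\tr(M^{-1}\Gamma):\ M\succ0,\ M_{jj}\le1\text{ for all }j\}.
\]
The function $\tau$ is nondecreasing in $\Gamma$, and convex and continuous in $g$. It satisfies $\max_j|g_j|^2\le\tau(g)\le\sum_j|g_j|^2$.
\end{lemma}
\begin{proof}
We may compress $W$ to the span of the $g_j$, where it is positive definite. Let $G$ have columns $g_j$. If $M_{jj}\le1$, then $e_je_j^\top\preceq M^{-1}$, so $W=GM^{-1}G^\top$ is admissible.

Conversely, let $W$ be admissible and put $M=(G^\top W^{-1}G+\epsilon I)/(1+\epsilon)$. Then $M_{jj}\le1$ and $GM^{-1}G^\top\preceq(1+\epsilon)W$. This proves the formula, and with it monotonicity.

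The two bounds follow from the definition. Convexity follows from the joint convexity of $\tr(GM^{-1}G^\top)$ in $(G,M)$. A locally bounded convex function is continuous.
\end{proof}

The last lemma bounds the cost of exponential forgetting in terms of the order alone.
\begin{lemma}
\label{lem:scale}
Let $(F,H,Q,R)$ have order $\nu$, with $P_0=Q\succ0$, $R\succ0$ and $S_t\preceq aI$ for all $t$. For $0<\lambda\le1$, let $S_t^\lambda$ be the innovation covariances obtained when $F$ is replaced by $\lambda^{-1/2}F$. Then $S_t^\lambda\preceq\lambda^{-\nu}aI$ for all $t$.
\end{lemma}
\begin{proof}
The Riccati map is monotone and $P_1\succeq Q=P_0$. Hence both sequences of innovation covariances are nondecreasing, and $S_t^\lambda\succeq S_t$. Let $S_\infty=\lim_tS_t$.

Let $T$ be the block lower triangular matrix with blocks $R^{-1/2}HF^{t-s}Q^{1/2}$, $0\le s\le t<N$. The innovations factorization of the output covariance gives
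\[
\prod_{t<N}\det(R^{-1}S_t)=\det(I+TT^\top).
\]
By the Cauchy--Binet formula, the right side is the sum of the squares of all minors of $T$, including the empty one.

Consider a minor with row times $t_\alpha$ and column times $s_\alpha$. Scaling $F$ multiplies its square by $\lambda^{-\Delta}$, where
\[
\Delta=\sum_\alpha(t_\alpha-s_\alpha)=\sum_{k=0}^{N-1}\big(\#\{\alpha:s_\alpha\le k\}-\#\{\alpha:t_\alpha\le k\}\big).
\]
The columns with times at most $k$ reach the later rows only through the state $x_k$. Within the minor, they therefore have rank at most $\#\{\alpha:t_\alpha\le k\}+\nu$. If the minor is nonzero, these columns are independent. Each term in the last sum is then at most $\nu$, and $\Delta\le\nu N$. It follows that
\[
\prod_{t<N}\det S_t^\lambda\le\big(\lambda^{-\nu}\det S_\infty\big)^N\quad\text{for every }N .
\]
Since $S_t^\lambda\succeq R$ is nondecreasing, it has a finite limit $S_\infty^\lambda$ with $\det S_\infty^\lambda\le\lambda^{-\nu}\det S_\infty$. The eigenvalues of $S_\infty^{-1/2}S_\infty^\lambda S_\infty^{-1/2}$ are all at least one, and their product is at most $\lambda^{-\nu}$. Hence $S_t^\lambda\preceq S_\infty^\lambda\preceq\lambda^{-\nu}S_\infty\preceq\lambda^{-\nu}aI$.
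\end{proof}

\end{document}
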